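# The Regret of the Least-Informative Tweedie Rule, and How Far a Change of Radius Can Lower It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Donoho and Reeves denoise a signal in Gaussian noise by applying Tweedie's formula to the distribution of least Fisher information within Kolmogorov distance κ of the data. We find the limits of this method. With the noise level known, for every fixed signal distribution, no choice of κ gives regret of smaller order than n^{-4/7}. For a class of signals that includes bounded and Bernoulli–Gaussian ones, the regret has exact order κ + n^{-4}κ^{-6} when n^{-2/3} ≪ κ ≪ 1. The best radius therefore has order n^{-4/7}, too small for a confidence set. For finitely supported signals and unknown noise level σ, the published procedure has regret asymptotic to 4σ²κ_n, where κ_n = C√(log n/n). Its published guarantee can then be improved by a factor of log n, and no more. All rates hold in probability.**

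## I. Introduction

Suppose that we observe

$$Y_i=X_i+Z_i,\qquad i=1,\dots,n,$$

with $X_i$ iid $F_X$ and, independently, $Z_i$ iid $N(0,\sigma^2)$. Let $F$ and $f$ be the CDF and density of $Y_i$, and let $F_n$ be the empirical CDF. For a CDF $G$ with density $g$, write $\psi_G=-g'/g$ and $I(G)=\int\psi_G^2\,dG$. Put $\psi=\psi_F$. The Bayes rule is $y-\sigma^2\psi(y)$.

Donoho and Reeves [1] replace $\psi$ by the score $\psi^*$ of

$$F^*=\arg\min_{G\in\mathcal F_n(\kappa)}I(G),\qquad \mathcal F_n(\kappa)=\{G:|G-F_n|_{KS}\le\kappa\},\tag{1}$$

using the radius $\kappa_n=C\sqrt{\log n/n}$. The *regret* of a rule is its mean squared error on a future observation, given the training data, minus the Bayes risk. For the rule $y-\sigma^2\psi^*(y)$ it equals

$$R_n(\kappa)=\sigma^4\|\psi^*-\psi\|^2,$$

where $\|\cdot\|$ is the norm of $L^2(F)$. In [1] the regret is bounded, with high probability, by a sequence $\delta_n\to0$, but no rate is given. We ask how large the regret is and how much of it a better radius can remove.

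Our first result holds for every $F_X$. With probability tending to one,

$$R_n(\kappa)\ge c\,n^{-4/7}\quad\text{simultaneously for all }\kappa\in(1/(2n),1/2).\tag{2}$$

This covers radii chosen from the data, or by an oracle that knows $F_X$.

The other results assume tails of Gaussian type.

**(T)** The function $\psi''$ is bounded, and $\psi'(y)\to1/v$ as $|y|\to\infty$, for some $v\in(0,\infty)$.

Every bounded $X$ satisfies (T) with $v=\sigma^2$. Indeed, $\psi'=\sigma^{-2}-\sigma^{-4}\mathrm{Var}(X|Y=y)$, the posterior concentrates at an end of the support as $y\to\pm\infty$, and $\psi''$ is a multiple of the third posterior cumulant. Finite mixtures of point masses and normals, such as the Bernoulli–Gaussian prior, also satisfy (T). There one normal component of $F$ dominates exponentially in each tail, and $v$ is the largest component variance of $F$.

Write $A_n\asymp_P a_n$ if $A_n/a_n$ and its reciprocal are bounded in probability. Under (T), for deterministic radii $\kappa\to0$, we prove

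$$R_n(\kappa)\asymp_P\kappa+n^{-4}\kappa^{-6}\qquad\text{if }n^{2/3}\kappa\to\infty,\tag{3}$$

$$R_n(\kappa)=(4+o_P(1))\,\sigma^4\kappa/v\qquad\text{if }n^{4/7}\kappa\to\infty.\tag{4}$$

Thus (2) is attained at $\kappa=n^{-4/7}$.

It is suggested in [1] that restricting (1) to Gaussian mixtures would tighten the analysis. We show that, under (T) and at the radius $\kappa_n$, the restricted rule still has regret at least $n^{-1/2-o_P(1)}$. Finally, for finitely supported $X$, we treat the complete procedure of [1], in which $\sigma$ is estimated.

Our lower bounds concern this family of rules, at each fixed prior. Other rules are much faster when $\sigma$ is known. Jiang and Zhang [2] obtained nearly parametric regret by maximum likelihood. For bounded priors the minimax regret has order $n^{-1}(\log n/\log\log n)^2$, by Polyanskiy and Wu [3] and Chen and Wu [4]. So (2) separates least-informative rules from optimal ones by a factor $n^{3/7-o(1)}$. Koenker and Gu [5] mention the rule of [1] and its software implementation, and Kim and Sen [6] study its estimator of the largest normal component. We know of no earlier regret rate for (1).

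The population version of (1) is classical [7], [8]. Its solution has exponential tails and gives a limited translation rule in the sense of Efron and Morris [9]. Our comparison distribution in Section III is modeled on it. Kolmogorov tubes around $F_n$ also underlie the taut string [10] and the discrepancy principle for kernel estimates [11]. The term $n^{-4}\kappa^{-6}$ is a second-derivative analogue of the energy of a taut string around Brownian motion [12].

Throughout, $c$ and $C$ denote positive constants that may depend on $F$ and $\sigma$, and $D_n=F_n-F$.

## II. The Barrier: σ² known, F_X arbitrary

### A. Two Identities

As usual, $I(G)=4\int((\sqrt g)')^2$ if $\sqrt g\in H^1(\mathbf R)$, and $I(G)=\infty$ otherwise. If $I(G)<\infty$ and $\xi$ is bounded and Lipschitz, integration by parts gives

$$I(G)=\int(2\xi'-\xi^2)\,dG+\int(\psi_G-\xi)^2dG.\tag{5}$$

For a finite mixture $G=\sum p_kG_k$ with each $I(G_k)<\infty$, the score $\psi_G$ is the average of the $\psi_{G_k}$ with weights $p_kg_k/g$. Hence

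$$I(G)=\sum p_kI(G_k)-\sum p_k\int(\psi_{G_k}-\psi_G)^2dG_k.\tag{6}$$

We will often use the function

$$u=2\psi'-\psi^2=-4(\sqrt f)''/\sqrt f.$$

It is smooth. It is not constant, because an equation $a''=\lambda a$ has no nonzero solution in $L^2(\mathbf R)$.

### B. The Least-Informative Distribution

All radii in (1) are taken in $(1/(2n),1/2)$. Below this range no continuous CDF is feasible, and above it the infimum of $I$ is zero. Existence and uniqueness are stated in [1]; we include a proof.

**Lemma II.1.** *If the $Y_i$ are distinct, (1) has a unique solution, and its density $f^*$ is positive. Moreover:*

*(a) For every $G\in\mathcal F_n(\kappa)$ with positive density and finite information,*
$$\int(\psi^*-\psi_G)^2dG\le I(G)-I(F^*).$$

*(b) If $\sup_B|F^*-F_n|<\kappa$ on a bounded open interval $B$, then $\int(2\psi^*h''+\psi^{*2}h')\,dy=0$ for all $h\in C_c^\infty(B)$.*

*Proof.* At least one $G$ as in (a) exists: interpolate the points $(Y_{(i)},(i-\frac12)/n)$ smoothly, with positive density and Gaussian tails.

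Temporarily allow mass at $\pm\infty$. Along a minimizing sequence, the root densities are bounded in $H^1$. Passing to a subsequence, they converge weakly and locally uniformly, and the CDFs converge at $0$. The limit is a minimizer $F^*$, with mass at least $1-2\kappa>0$ on $\mathbf R$.

Put $G_t=(1-t)F^*+tG$. Since $I(G_t)\ge I(F^*)$, (6) gives
$$\int(\psi_G-\psi_{G_t})^2dG\le I(G)-I(F^*).$$
Letting $t\to0$, Fatou's lemma gives (a) with the integral restricted to $\{f^*>0\}$. Thus $(\log f^*)'$ is square integrable on every bounded interval where $f^*>0$, and $f^*$ cannot vanish at an endpoint of such an interval. This proves positivity and (a).

Suppose $F^*$ has mass at $-\infty$. For $h\in C_c^\infty(-\infty,Y_{(1)})$ and small $|t|$, replace $\sqrt{f^*}$ by $\sqrt{f^*}+th$ and compensate at $-\infty$. The new CDF is feasible. The first variation then shows that $\sqrt{f^*}$ is affine on a half-line, which is impossible for a positive function in $L^2$. The same argument applies at $+\infty$.

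Uniqueness follows from (a). For (b), differentiate $I(F^*+th)$ at $t=0$. □

### C. Marked Blocks

Fix a compact interval $J$, of positive length, on which $|u'|\ge c$. Put $d=\psi^*-\psi$. In the quantile scale $t=F(y)$, define

$$U(t)=F_n(y)-t,\qquad \Gamma(t)=F^*(y)-t.$$

Then $\sqrt n\,U$ is the uniform empirical process, and $|\Gamma-U|\le\kappa$.

Given $\ell>0$, put $s=\sqrt{\ell/n}$. Pack $F(J)$ with as many nonoverlapping blocks $[t_0-3\ell,t_0+3\ell]$ as possible. On each block set
$$W(r)=\{U(t_0+r\ell)-U(t_0)\}/s,\qquad |r|\le3.$$
Call the block *marked* if

$$\sup_{|r|\le1}|W(r)|<1,\qquad W(\pm2)<-5,\qquad W(\pm3)>5.$$

This definition does not involve $\kappa$.

**Lemma II.2.** *If $\ell\to0$ and $n\ell\to\infty$, then with probability tending to one there are at least $c/\ell$ marked blocks.*

*Proof.* The joint law of the processes $W$ on two distinct blocks does not depend on their positions. The two standardized block counts are asymptotically independent normals. Given the counts, the points are uniform within each block. By Donsker's theorem, the pair therefore converges to two independent two-sided Brownian motions.

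The marking event has positive Wiener measure and a null boundary. So the fraction of marked blocks has a positive limiting mean, and its variance tends to zero. □

**Lemma II.3.** *Suppose $\|d\|\le1$ and $\ell$ is small. If $F(B)$ is a marked block, then*
$$\int_Bd^2\,dy\ge c\min\{\ell^5,\ (n\ell^2)^{-1}\}.$$
*If also $\kappa\le s$, the integral is at least $c(n\ell^2)^{-1}$. The constant does not depend on $\kappa$.*

*Proof.* Since $(\log(f^*/f))'=-d$, the oscillation of $\log(f^*/f)$ on $J$ is at most $C$. As $\int_Jf^*\le1$, we get $f^*\le C$ on $J$. Also $\Gamma''(t)=-f^*(y)d(y)/f(y)^2$. Hence
$$\int_{F(B)}\Gamma''^2\,dt\le C\int_Bd^2\,dy.$$
Let $\Lambda$ be the tangent line to $\Gamma$ at $t_0$.

*Case 1: $|\Gamma-\Lambda|>s$ somewhere on the block.* Taylor's formula and Cauchy–Schwarz give $s^2\le(3\ell)^3\int_{F(B)}\Gamma''^2$. Thus $\int_Bd^2\ge c(n\ell^2)^{-1}$.

*Case 2: $|\Gamma-\Lambda|\le s$ on the whole block.* The constraint $|\Gamma-U|\le\kappa$ gives

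$$\Lambda-U(t_0)\le\kappa-4s\ \text{ at }t_0\pm2\ell,\qquad \Lambda-U(t_0)\ge-\kappa+4s\ \text{ at }t_0\pm3\ell.$$

Since $\Lambda$ is affine, both inequalities hold on the middle third of the block. It follows that $\kappa\ge4s$, so this case cannot occur when $\kappa\le s$. It also follows that $|\Gamma-U|\le\kappa-2s$ on the middle third.

Lemma II.1(b) therefore applies on the corresponding $y$-interval, whose length is of order $\ell$. Let $h\ge0$ be a fixed smooth bump rescaled to that interval, so that $|h^{(k)}|\le C\ell^{-k}$ for $k\le2$. Integration by parts gives $\int(2\psi h''+\psi^2h')=\int u'h$. Subtract the identity in Lemma II.1(b) and write $Q=\int_Bd^2$:

$$c\ell\le\Big|\int u'h\Big|=\Big|\int\{2dh''+(2\psi d+d^2)h'\}\Big|\le C\big(\ell^{-3/2}Q^{1/2}+\ell^{-1}Q\big).$$

Hence $Q\ge c\ell^5$. □

On a marked block, then, the solution either bends to follow the noise or loses contact with the tube. Without contact it obeys a differential equation that the true density violates.

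### D. The Lower Bound

**Theorem II.1.** *For every $F_X$ and $\sigma>0$ there is $c>0$ with the following properties.*

*(a) With probability tending to one, $R_n(\kappa)\ge cn^{-4/7}$ for all $\kappa\in(1/(2n),1/2)$.*

*(b) Let $k_n$ be deterministic, with $nk_n\to\infty$ and $\sqrt n\,k_n\to0$. With probability tending to one, $R_n(\kappa)\ge c\min\{1,n^{-4}k_n^{-6}\}$ for all $\kappa\in(1/(2n),k_n]$.*

*Proof.* If $\|d\|>1$ there is nothing to prove. Otherwise, sum Lemma II.3 over the marked blocks, using that $f$ is bounded below on $J$. This gives
$$\|d\|^2\ge c\min\{\ell^4,(n\ell^3)^{-1}\}.$$
For (a), take $\ell=n^{-1/7}$. For (b), take $\ell=nk_n^2$, so that $s=k_n$, and use the second assertion of Lemma II.3. □

## III. The Regret Curve: σ² known, Gaussian-Type Tails

In this section and the next we assume (T), take deterministic $\kappa\to0$, and write $L=\log(1/\kappa)$. In the lemmas and proofs we rescale the data so that $v=1$. Returning to the original units divides informations and squared score errors by $v$. With $v=1$, as $|y|\to\infty$,

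$$\psi\sim y,\qquad \log f\sim-y^2/2,\qquad u\sim-y^2,\qquad u'\sim-2y.$$

In particular, $f(y)=e^{-y^2/2}\kappa^{o(1)}$ uniformly on $|y|\le3\sqrt L$.

### A. The Cost of Limited Translation

Fix a large $a$. Continuing $f$ exponentially beyond $a$, at rate $\psi(a)$, adds the mass

$$m(a)=\int_0^\infty\{f(a)e^{-\psi(a)t}-f(a+t)\}\,dt.$$

The integrand is nonnegative because $\psi$ increases beyond $a$. As $a\to\infty$, uniformly in $t>0$,

$$\psi(a+t)-\psi(a)=(1+o(1))t,\qquad f(a+t)=f(a)e^{-\psi(a)t-(1+o(1))t^2/2}.$$

Substitute $t=x/\psi(a)$ and use dominated convergence:

$$m(a)\sim\frac{f(a)}{\psi(a)^3},\qquad\int_a^\infty(\psi-\psi(a))^2dF\sim\frac{2f(a)}{\psi(a)^3}.\tag{7}$$

The squared score error is thus asymptotically twice the added mass.

Put $\kappa'=\kappa(1-L^{-2})$. Choose $y_+\to\infty$ with $m(y_+)=\kappa'$, and choose $y_-\to-\infty$ in the same way for the left tail. By (7), $y_\pm^2\sim2L$.

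Let $f_0\ge f$ be $f$ with both tails continued exponentially from $y_\pm$. Its score $\psi_0$ equals $\psi$ on $[y_-,y_+]$ and is constant on each side. Put $u_0=2\psi_0'-\psi_0^2$. The measure $du_0$ consists of $u'\,dy$ on $(y_-,y_+)$, an atom $2\psi'(y_-)>0$ at $y_-$, and an atom $-2\psi'(y_+)<0$ at $y_+$. Therefore

$$\|\psi_0-\psi\|^2=(4+o(1))\kappa,\qquad\int|du_0|=(4+o(1))L.\tag{8}$$

We will show that $\psi^*$ is close to $\psi_0$.

### B. Following the Empirical Distribution

For small radii, $F$ lies outside the tube, so we must build a feasible competitor. We smooth $D_n$ by thresholding it scale by scale, as in wavelet shrinkage [13].

Put $w(y)=(1+y^2)^{-2}$ and $b=\sqrt{1.2L}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-b,b]$ and to $0$ outside $[-b-1,b+1]$, with derivatives bounded uniformly in $b$. Fix $\theta\in(0,1/2)$ and set

$$\delta=\theta\kappa,\qquad\omega=n^{-4}\delta^{-6},\qquad\rho=\delta w\chi+\kappa L^{-2}.$$

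**Lemma III.1.** *If $n^{2/3}\kappa\to\infty$, there is a random smooth function $S$, supported in $[-b-1,b+1]$, such that:*

*(a) With probability tending to one, $|S-D_n|\le\rho$ everywhere.*

*(b) For large $n$ and all $y$, $E[S'(y)^2+S''(y)^2]\le C\omega e^{-1.1y^2}$.*

*Proof.* Let $K$ be a smooth probability density supported in $[-1,1]$, and let $K_h=h^{-1}K(\cdot/h)$. Put $h_j=2^{-j}$ for $0\le j\le N$, where $N$ is the last index with $h_N\ge n^{-1/2}$. Define

$$A_0=D_n*K_1,\qquad A_j=D_n*(K_{h_j}-K_{h_{j-1}})\quad(j\ge1),$$
$$V_j=|A_j|+h_j|A_j'|+h_j^2|A_j''|.$$

For $k\le2$, the quantity $h_j^kA_j^{(k)}(y)$ is a centered average of $n$ iid uniformly bounded variables. Before centering, these vanish unless $|Y_i-y|\le2h_j$ when $j\ge1$, and they are constant on $\{|Y_i|<|y|-1\}$ when $j=0$. Their variance is therefore at most $Ch_je^{-0.4y^2}$.

On $|y|\le b+1$ we have $nh_je^{-0.4y^2}\ge n^{1/2}\kappa^{0.48+o(1)}\ge1$. Rosenthal's inequality then gives, for each fixed $q\ge2$,

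$$(EV_j(y)^q)^{1/q}\le C_q\,\delta\sqrt{r_j}\,e^{-0.2y^2},\qquad r_j=\frac{h_j}{n\delta^2}.\tag{9}$$

Let $a_j=c_1\min(r_j,1/r_j)^{1/8}$, with an absolute constant $c_1$ small enough that $\sum a_j\le1$. Put $\lambda_j=\delta a_jw$. Choose a smooth $\Theta$ with $\Theta(x)=0$ for $|x|\le\frac12$, $\Theta(x)=x$ for $|x|\ge1$, and $|\Theta(x)-x|\le1$ everywhere. Define

$$T_j=\lambda_j\Theta(A_j/\lambda_j),\qquad S=\chi\sum_{j=0}^NT_j.$$

For (a), note that $|T_j-A_j|\le\lambda_j$. Hence

$$|S-D_n|\le\delta w\chi+\sup|D_n*K_{h_N}-D_n|+\sup_{|y|\ge b}|D_n(y)|.$$

The oscillation modulus of $U$ over intervals of length $h\asymp n^{-1/2}$ is $O_P(\sqrt{h\log n/n})$ [14]. As $f$ is bounded, the first supremum is $O_P(n^{-3/4}\sqrt{\log n})$.

Apply Doob's inequality to the martingale $U(t)/(1-t)$ and to its mirror image. This bounds the second supremum by
$$O_P\big(\sqrt{P(|Y|\ge b)/n}\big)=O_P(\kappa^{0.3+o(1)}n^{-1/2}).$$
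Since $n\ge\kappa^{-3/2}$ eventually, both suprema are $O_P(\kappa^{1.04})=o_P(\kappa L^{-2})$.

For (b), note that $T_j$ and its derivatives vanish unless $V_j\ge\lambda_j/2$. Also $|w'|+|w''|\le Cw$ and $h_j\le1$. The chain rule gives, for every $p\ge2$,

$$|T_j|+|T_j'|+|T_j''|\le C_p\lambda_jh_j^{-2}(V_j/\lambda_j)^p.$$

By (9), the right side has $L^2(P)$ norm at most

$$C_p\sqrt\omega\;a_j^{1-p}r_j^{p/2-2}\,w^{1-p}e^{-0.2py^2}.$$

Take $p=3$ when $r_j\ge1$ and $p=6$ when $r_j<1$. The bound is then at most
$$C\sqrt\omega\,\min(r_j^{-1/4},r_j^{3/8})\,e^{-0.55y^2}.$$
The $r_j$ form a geometric sequence, so summing over $j$ proves (b). □

### C. A Nearly Least-Informative Competitor

**Lemma III.2.** *Suppose $n^{2/3}\kappa\to\infty$. For each fixed $\theta\in(0,1/2)$, with probability tending to one,*

$$\|\psi^*-\psi_0\|^2\le C\theta\kappa+o(\kappa)+O_P(n^{-4}\kappa^{-6}).$$

*The constant $C$ does not depend on $\theta$; the other two terms may.*

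*Proof.* Choose a smooth $\zeta:\mathbf R\to[-1,1]$, equal to $1$ far to the left and to $-1$ far to the right, such that
$$\int(|u'|-\zeta u')\,dy\le\theta.$$
This is possible because $u'\sim-2y$. Put

$$\Pi=S+(\kappa-\rho)\zeta,\qquad g=f_0+\Pi',\qquad G(y)=\int_{-\infty}^yg.$$

For large $n$ we have $\rho\le\kappa$ and $b+1<|y_\pm|$. Moreover, $\Pi=\kappa'$ to the left of $-b-1$, and $\Pi=-\kappa'$ to the right of $b+1$. Since $\int f_0=1+2\kappa'$, it follows that $\int g=1$ and that $G=F+\Pi$ on $[y_-,y_+]$.

*The tube constraint.* Work on the event of Lemma III.1(a). On $[y_-,y_+]$,
$$|G-F_n|\le|S-D_n|+\kappa-\rho\le\kappa.$$
Outside that interval, $|G-F|\le\kappa'$ and $|D_n|\le\kappa L^{-2}$. So $|G-F_n|\le\kappa$ everywhere.

*Positivity and the score.* Write $g=f_0(1+e)$, where $e=\Pi'/f$ is supported in $[-b-1,b+1]$. On this interval,

$$e'=(\Pi''+\psi\Pi')/f,\qquad 1/f\le\kappa^{-0.6-o(1)},$$

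and the first two derivatives of $(\kappa-\rho)\zeta$ are $O(\kappa)$. The function $(1+y^2)e^{-1.1y^2}/f^2$ is integrable on $\mathbf R$. Lemma III.1(b) therefore yields

$$\int(e^2+e'^2)\,dy\le O_P(\omega)+\kappa^{0.8-o(1)},\qquad\int e'^2dF\le O_P(\omega)+\kappa^{1.4-o(1)}.$$

The first integral bounds $\sup e^2$, and $\omega\to0$. So $|e|\le\frac12$ with probability tending to one. Then $g\ge f/2$, $G\in\mathcal F_n(\kappa)$, and

$$\Delta:=\int(\psi_G-\psi_0)^2dG=\int\frac{e'^2}{1+e}\,dF\le O_P(\omega)+o(\kappa).$$

*The information gap.* Apply (5) with $\xi=\psi_0$ to both $G$ and $F^*$, and integrate by parts:

$$I(G)-I(F^*)\le\Delta+\int(F^*-G)\,du_0.$$

On $[y_-,y_+]$, which carries $du_0$,

$$F^*-G=(F^*-F_n)-\kappa\zeta+(D_n-S+\rho\zeta).$$

At the two atoms, $\zeta$ equals the sign of $du_0$. Using $\int w|u'|<\infty$ and (8), we get

$$\int(F^*-G)\,du_0\le\kappa\int(|du_0|-\zeta\,du_0)+2\int\rho\,|du_0|\le C\theta\kappa+O(\kappa/L).$$

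Finally, $g\ge f/2$ and Lemma II.1(a) give

$$\|\psi^*-\psi_0\|^2\le4\{I(G)-I(F^*)\}+4\Delta.\qquad\square$$

### D. The Regret

**Theorem III.1.** *Assume (T), and let $\kappa\in(1/(2n),1/2)$ be a deterministic sequence tending to zero.*

*(a) If $n^{4/7}\kappa\to\infty$, then $R_n(\kappa)/\kappa\to4\sigma^4/v$ in probability.*

*(b) If $n^{2/3}\kappa\to\infty$, then $R_n(\kappa)\asymp_P\kappa+n^{-4}\kappa^{-6}$.*

*(c) $R_n(\kappa)\to0$ in probability if and only if $n^{2/3}\kappa\to\infty$.*

*Proof.* In (a) we have $n^{-4}\kappa^{-6}=o(\kappa)$. Since $\theta$ is arbitrary, Lemma III.2 gives

$$\|\psi^*-\psi_0\|^2=o_P(\kappa).\tag{10}$$

Now use (8).

The upper bound in (b) follows from (8) and Lemma III.2 with $\theta=1/4$. For the lower bound, it suffices to treat subsequences along which $n^{4/7}\kappa$ either tends to infinity or is bounded. In the first case use (a). In the second, $\kappa=O(n^{-4}\kappa^{-6})$, and Theorem II.1(b) applies with $k_n=\kappa$.

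Sufficiency in (c) follows from (b). If $\kappa\le Cn^{-2/3}$ along a subsequence, Theorem II.1(b) with $k_n=Cn^{-2/3}$ keeps the regret away from zero along it. □

**Remarks**

- Under (T), the best regret has exact order $n^{-4/7}$ and is attained at $\kappa=n^{-4/7}$. At this radius the probability that $F\in\mathcal F_n(\kappa)$ tends to zero. The saddlepoint guarantee of [1] rests on that event.
- Conversely, a deterministic radius $\kappa\to0$ whose coverage stays bounded away from zero is at least $cn^{-1/2}$. Under (T), its regret is then at least of order $n^{-1/2}$.
- By (10), the leading term in (a) comes entirely from the two regions where $\psi_0$ is constant. At the radius $\kappa_n$ those regions hold $n^{1/2+o(1)}$ observations, so the loss is not due to a lack of data there.

## IV. The Local Minimax Bound and the Subneighborhood

### A. The Size of the Published Bound

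Let $\Phi_\sigma$ be the $N(0,\sigma^2)$ CDF. The next lemma puts small masses just inside $\pm\sqrt{2L}$, a device from sparse minimax estimation [15].

**Lemma IV.1.** *The infimum of $I(G)$ over $\{G:|G-F|_{KS}\le\kappa\}$ is $I(F)-(4+o(1))\kappa L$. The same holds if $G$ is restricted to the form $\Phi_\sigma\star H$.*

*Proof.* By (5), every $G$ in the neighborhood satisfies

$$I(G)\ge\int u_0\,dG\ge I(F)-\|\psi_0-\psi\|^2-\kappa\int|du_0|.$$

With (8), this gives the lower bound.

For the upper bound, fix $\beta\in(0,1)$. Put $p=(1-\beta)\kappa$ and $a=(1-\beta)\sqrt{2L}$, and take

$$G=(1-2p)F+pG_++pG_-,\qquad G_\pm=\Phi_\sigma(\cdot\mp a).$$

Since $a\to\infty$, we have $|G-F|_{KS}\le p(1+o(1))\le\kappa$.

On $|y\mp a|\le L^{1/4}$, the two added terms contribute $O(\kappa)$ to $g$ and $g'$, while $f=\kappa^{(1-\beta)^2+o(1)}$. There $\psi_G=\pm a(1+o(1))$ and $\psi_{G_\pm}=O(L^{1/4})$. These intervals carry $G_\pm$-mass $1-o(1)$, so (6) gives

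$$I(G)\le I(F)+2p/\sigma^2-(2-o(1))pa^2.$$

Let $\beta\to0$. □

For known $\sigma$, the regret bound of [1, Lemma II.4] is the local minimax risk at radius $2\kappa_n$ minus the Bayes risk. Under (T), Lemma IV.1 evaluates it as

$$\sigma^4\Big\{I(F)-\inf_{|G-F|_{KS}\le2\kappa_n}I(G)\Big\}=(4+o(1))\frac{\sigma^4}{v}\,\kappa_n\log n.\tag{11}$$

By Theorem III.1(a), this exceeds the actual regret by the factor $(1+o_P(1))\log n$.

### B. Restricting to Gaussian Mixtures

Let $\mathcal G_n(\kappa)$ consist of the members of $\mathcal F_n(\kappa)$ of the form $\Phi_\sigma\star H$. If $\sqrt n\,\kappa\to\infty$, it contains $F$ with probability tending to one.

**Theorem IV.1.** *Assume (T), and let $\kappa\to0$ be deterministic with $\sqrt n\,\kappa\to\infty$. Let $G^\circ\in\mathcal G_n(\kappa)$ minimize $I$ over $\mathcal G_n(\kappa)$ to within $O(\kappa)$. For every $\gamma>0$, with probability tending to one, the rule $y-\sigma^2\psi_{G^\circ}(y)$ has regret at least $\kappa^{1+\gamma}$.*

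*Proof.* Choose deterministic $\epsilon_n\to0$ such that $|D_n|_{KS}\le\epsilon_n\kappa$ with probability tending to one, and work on this event. Lemma IV.1, at radius $(1-\epsilon_n)\kappa$, gives

$$I(G^\circ)\le I(F)-(4-o(1))\kappa L.\tag{12}$$

Fix $\beta\in(0,1/4)$ with $4\beta<\gamma$. Suppose that $\|\psi_{G^\circ}-\psi\|^2\le\kappa^{1+4\beta}$. We derive a contradiction for large $n$. Put
$$b_1=(1-\beta)\sqrt{2L},\qquad b_2=(1+\beta)\sqrt{2L},\qquad \phi=\log(g^\circ/f).$$

Since $\phi'=\psi-\psi_{G^\circ}$, Cauchy–Schwarz gives

$$|\phi(y)-\phi(0)|\le\kappa^{1/2+2\beta}\Big|\int_0^y\frac1f\Big|^{1/2}.$$

The masses that $G^\circ$ and $F$ give to $[0,1]$ differ by $O(\kappa)$. Hence $|\phi(0)|\le C\kappa^{1/2+2\beta}$. Thus, uniformly on $|y|\le b_2+1$,

$$|\phi(y)|\le\kappa^{1/2+2\beta-o(1)}e^{y^2/4}=o(1).$$

On that range $|g^\circ-f|\le\kappa^{1/2+2\beta-o(1)}e^{-y^2/4}$, and so

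$$\int_{b_1\le|y|\le b_2+1}|g^\circ-f|\,dy\le\kappa^{1+\beta-o(1)}.\tag{13}$$

Let $\xi$ equal $\psi$ on $[-b_2,b_2]$, return linearly to zero over the two adjacent unit intervals, and vanish beyond. Put $u_1=2\xi'-\xi^2$. By (5),

$$I(G^\circ)\ge\int u_1\,dG^\circ,\qquad\int u_1\,dF=I(F)-\|\xi-\psi\|^2=I(F)-o(\kappa).$$

Let $\bar u$ equal $u$ on $[-b_1,b_1]$, extended continuously by constants. Its total variation is $(4+o(1))(1-\beta)^2L$. The function $u_1-\bar u$ vanishes on $[-b_1,b_1]$, is $O(L)$ everywhere, and is positive for $|y|>b_2+1$. Using (13),

$$\int u_1\,d(G^\circ-F)\ge-(1+\epsilon_n)\kappa\int|d\bar u|-CL\big\{\kappa^{1+\beta-o(1)}+P(|Y|>b_2)\big\}.$$

The last term is $o(\kappa)$. Therefore
$$I(G^\circ)\ge I(F)-(4+o(1))(1-\beta)^2\kappa L,$$
which contradicts (12). □

Under (T), the subneighborhood rule at radius $\kappa_n$ is therefore polynomially worse than the unrestricted rule at radius $n^{-4/7}$.

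## V. The General Method: σ² unknown

### A. The Largest Normal Component

Following [1], put

$$\sigma^+(\kappa;G)=\sup\{s:|\Phi_s\star H-G|_{KS}\le\kappa\text{ for some CDF }H\},\qquad\hat\sigma_n=\sigma^+(\kappa_n;F_n).$$

The next proof tests against a nonnegative function that vanishes on the atoms, as in Lindsay's moment method [16].

**Lemma V.1.** *If $F_X$ has finite support, then $\sigma^+(\kappa;F)^2-\sigma^2=O(\kappa)$ as $\kappa\to0$, and $\hat\sigma_n^2-\sigma^2=O_P(\kappa_n)$.*

*Proof.* Let $x_1,\dots,x_k$ be the atoms. Suppose $|\Phi_s\star H-F|_{KS}\le\kappa$, with $s^2=\sigma^2+t$ and $t>0$. For small $\kappa$, the law $\Phi_s\star H$ gives mass at least $0.8$ to a fixed bounded interval. This forces $t\le C$. It then forces $H(B)\ge\frac12$ for a fixed compact interval $B$.

Take a positive Schwartz function $q_0$ whose Fourier transform has compact support, and put
$$q(x)=q_0(x)\prod_i(x-x_i)^2.$$
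Then $q=\tilde q\star\Phi_\sigma'$ for a Schwartz function $\tilde q$, and $\int\tilde q\,dF=\int q\,dF_X=0$. With $Z$ standard normal,

$$\int Eq(x+\sqrt tZ)\,dH(x)=\int\tilde q\,d(\Phi_s\star H-F)\le\kappa\int|\tilde q'|.$$

On any fixed compact set, $q(x)\ge c\min_i|x-x_i|^2$. With probability bounded below, uniformly in $x$ and $t$, we have both $|Z|\le1$ and $\min_i|x+\sqrt tZ-x_i|\ge\sqrt t/(2k)$. The left side is therefore at least $ct$, which proves the first claim.

On the event $|D_n|_{KS}\le\kappa_n$, the triangle inequality gives $\sigma\le\hat\sigma_n\le\sigma^+(2\kappa_n;F)$. This proves the second. □

### B. The Complete Procedure

**Theorem V.1.**

*(a) Assume (T), and let $\kappa\to0$ be deterministic with $n^{4/7}\kappa\to\infty$. For any consistent estimator $\tilde\sigma$ of $\sigma$, the rule $y-\tilde\sigma^2\psi^*(y)$ has regret*

$$(1+o_P(1))\big\{4\sigma^4\kappa/v+(\tilde\sigma^2-\sigma^2)^2I(F)\big\}.$$

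*(b) Suppose $F_X$ has finite support. The procedure of [1], which uses $\hat\sigma_n$ and the radius $\kappa_n$, has regret $(4+o_P(1))\sigma^2\kappa_n$. The bound $\delta_n$ of [1, Theorem IV.1] equals $(4+o(1))\sigma^2\kappa_n\log n$.*

*(c) Suppose $F_X$ has finite support. Keeping $\hat\sigma_n$ but using the radius $n^{-4/7}$ in (1) gives regret $\asymp_Pn^{-4/7}$. With this scale estimate, no radius in $(1/(2n),1/2)$, even a data-dependent one, gives a smaller order.*

*Proof.* With $d=\psi^*-\psi$, the regret is

$$\|\tilde\sigma^2d+(\tilde\sigma^2-\sigma^2)\psi\|^2.\tag{14}$$

The function $\psi_0-\psi$ vanishes on $[y_-,y_+]$. By Cauchy–Schwarz, (8) and (10),

$$|\langle d,\psi\rangle|\le\|\psi^*-\psi_0\|\,\|\psi\|+\|\psi_0-\psi\|\,\|\psi1_{[y_-,y_+]^c}\|=o_P(\sqrt\kappa).$$

The cross term in (14) is therefore negligible relative to the sum of the two squares. Theorem III.1(a) now gives (a).

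For finite support, (T) holds with $v=\sigma^2$. The first claim of (b) follows from (a) and Lemma V.1. The bound $\delta_n$ in [1] is the left side of (11) plus a bounded multiple of $\sigma^+(2\kappa_n;F)^2-\sigma^2$. The latter is $O(\kappa_n)$, which proves the second claim.

For (c), take $\tilde\sigma=\hat\sigma_n$ in (14). The second summand has norm $O_P(\kappa_n)=o_P(n^{-2/7})$ and does not depend on the radius in (1). Apply the triangle inequality with Theorems II.1(a) and III.1(b). □

For signals that are not finitely supported, we make no claim about the rate of $\hat\sigma_n$. When (T) holds, part (a) shows that, at the published radius, the error of a consistent scale estimate can only add to the leading-order regret.

## References

[1] D. Donoho and G. Reeves, "Achieving Bayes MMSE performance in the sparse signal + Gaussian white noise model when the noise level is unknown," in *Proc. IEEE ISIT*, 2013, pp. 101–105.

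[2] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, 2009.

[3] Y. Polyanskiy and Y. Wu, "Sharp regret bounds for empirical Bayes and compound decision problems," arXiv:2109.03943, 2021.

[4] J. Chen and Y. Wu, "Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070, 2026.

[5] R. Koenker and J. Gu, "A note on robustifying empirical Bayes," arXiv:2603.00704, 2026.

[6] T. Kim and B. Sen, "Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood," arXiv:2603.27843, 2026.

[7] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[8] J. Sacks and D. Ylvisaker, "A note on Huber's robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 43, 1972.

[9] B. Efron and C. Morris, "Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case," *J. Amer. Statist. Assoc.*, vol. 66, 1971.

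[10] P. L. Davies and A. Kovac, "Densities, spectral densities and modality," *Ann. Statist.*, vol. 32, 2004.

[11] T. Mildenberger, "The discrepancy principle for choosing bandwidths in kernel density estimation," arXiv:1104.2190, 2011.

[12] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651, 2014.

[13] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[14] W. Stute, "The oscillation behavior of empirical processes," *Ann. Probab.*, vol. 10, 1982.

[15] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *J. Roy. Statist. Soc. B*, vol. 54, 1992.

[16] B. G. Lindsay, "Moment matrices: Applications in mixtures," *Ann. Statist.*, vol. 17, 1989.
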